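# A Short Analysis of Approximation Algorithms for Maximum Graph Partitioning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jäger and Srivastav (2005) studied six graph partitioning problems with a prescribed part size $k=\sigma n$. They bounded the performance of a semidefinite rounding algorithm by a family of linear programs, and from these they obtained 198 approximation factors by computer. We give a short proof of their bound, for the same algorithm and with constants at least as good. Each of their extremal arguments is replaced by averaging a linear inequality, and one hypothesis turns out to be unnecessary. We also derive by hand closed-form factors that match or exceed all 198 values. This second result uses a different and slower polynomial-time algorithm. Throughout, $\sigma$ is fixed, and the factors hold up to an arbitrarily small additive loss for large $n$.

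**Keywords:** maximum graph partitioning, approximation factor, semidefinite programming

## 1. Introduction

Let $G=(V,E)$ be a loopless directed graph on $V=\{1,\dots,n\}$, with weights $\omega_{ij}\ge0$ of total $W>0$. A set $S\subseteq V$ divides the edges into four classes: inside $S$, leaving $S$, entering $S$, and outside $S$. Given $a\in\{0,1\}^4$, an edge of class $r$ *counts* if $a_r=1$, and $\mathrm{val}(S)$ is the weight of the edges that count. For fixed $\sigma\in(0,1)$ we want to maximize $\mathrm{val}(S)$ subject to $|S|=k=\sigma n$. We denote the optimum by OPT and consider six cases:

- MAX-$k$-CUT: $a=(0,1,1,0)$.
- MAX-$k$-UNCUT: $a=(1,0,0,1)$.
- MAX-$k$-DIRECTED-CUT: $a=(0,1,0,0)$.
- MAX-$k$-DIRECTED-UNCUT: $a=(1,0,1,1)$.
- MAX-$k$-DENSE-SUBGRAPH: $a=(1,0,0,0)$.
- MAX-$k$-VERTEX-COVER: $a=(1,1,1,0)$.

Frieze and Jerrum (1997) adapted the hyperplane rounding of Goemans and Williamson (1995) to a size constraint by repeating it and penalizing imbalance. Their scheme was refined by Ye (2001), Feige and Langberg (2001), Han et al. (2002), Halperin and Zwick (2002), and Jäger and Srivastav (2005), whom we cite as JS.

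Raghavendra and Tan (2012) later used the Lasserre hierarchy to make the size of the rounded set concentrate. With a computer-assisted analysis, their method gives about $0.858$ for MAX-$k$-CUT and $0.929$ for MAX-$k$-VERTEX-COVER; see Austrin and Stanković (2019). For $\sigma=\frac12$, Austrin et al. (2016) improved the cut factor, in part by analytic arguments, and Wu et al. (2015) applied the hierarchy to all six problems. We aim at short proofs and do not compete with these constants.

The main theorem of JS bounds the expected ratio of their algorithm by a family of linear programs, and then lists the factors that these programs yield. We treat the two parts separately.

Theorem 1 is the linear programming bound. To control the size of the rounded set, JS move the entries of the semidefinite solution until they reach an extremal configuration, in a series of cases. We only average a line that lies above a graph. Linear bounds of this kind go back to Frieze and Jerrum, Ye, and Han et al. We show that they give every size estimate of JS, including the finer one that Halperin and Zwick derived from triangle-freeness, for which we need no side condition.

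We have not repeated the numerical evaluation of the programs. Ours are at least as good as those of JS for every choice of parameters, so their evaluation carries over. Theorem 2 makes the approximation factors independent of that computation. It uses the algorithmic framework of Raghavendra and Tan, with a short additive estimate (Lemma 8) in place of their numerical analysis. Table 1 gives examples.

*Table 1. Sample approximation factors.*

| Problem | $\sigma$ | JS | Theorem 2 |
|---|---|---|---|
| MAX-$k$-CUT | 0.3 | 0.567 | 0.701 |
| MAX-$k$-UNCUT | 0.4 | 0.5973 | 0.744 |
| MAX-$k$-DIRECTED-CUT | 0.5 | 0.6507 | 0.736 |
| MAX-$k$-DIRECTED-UNCUT | 0.5 | 0.8164 | 0.893 |
| MAX-$k$-DENSE-SUBGRAPH | 0.2 | 0.2644 | 0.309 |
| MAX-$k$-VERTEX-COVER | 0.6 | 0.8784 | 0.903 |

## 2. The algorithm

The first two problems are called *symmetric*, and for them we may assume $\sigma\le\frac12$. Put $m=2\sigma-1$ and
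$$\Pi(x,y,z)=\tfrac14(1+x+y+z,\;1+x-y-z,\;1-x+y-z,\;1-x-y+z),\qquad A=a\cdot\Pi .$$
If signs $\chi_i=\pm1$ record membership in a random set, then the edge $(i,j)$ counts with probability $A(E\chi_i,E\chi_j,E\chi_i\chi_j)$.

Fix parameters $\theta,\vartheta,\nu\in[0,1]$, $\kappa\in[-1,1]$, $\vartheta'\in[\vartheta^2,1]$ and $\kappa'\in[\kappa^2,1]$. These ranges include all the choices of JS. Let
$$d_1=\theta\vartheta,\quad e_1=(1-\theta)\kappa,\quad d_2=\theta\vartheta',\quad e_2=(1-\theta)\kappa'.$$

**Algorithm** *Graph Partitioning* (JS)¹

1. *Relaxation.* Maximize $\sum\omega_{ij}A(X_{0i},X_{0j},X_{ij})$ over positive semidefinite matrices $(X_{ij})_{0\le i,j\le n}$ with unit diagonal, subject to $\Pi(X_{li},X_{lj},X_{ij})\ge0$ for all $i,j,l$ and
$$\frac1n\sum_{i\in V}X_{0i}=m,\qquad \frac1{n^2}\sum_{i,j\in V}X_{ij}=m^2. \tag{1}$$
Let $\omega^*$ be the maximum. Run steps 2–5 independently $n^2$ times and return the best set $S$.
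2. *Hyperplane rounding.* Let $Y$ have unit diagonal, $Y_{0i}=d_1X_{0i}+e_1$ and $Y_{ij}=d_2X_{ij}+e_2$ for distinct $i,j\in V$. Draw $u\sim N(0,Y)$ and let $T=\{i\in V:u_iu_0\ge0\}$.
3. *Independent rounding.* With probability $\nu$, replace $T$ by a set that contains each $i$ independently with probability $(1+X_{0i})/2$.
4. *Resizing.* Let $\delta=|T|/n$. Put $\tau=1-\sigma$ if the problem is symmetric and $\delta\ge\frac12$, and $\tau=\sigma$ otherwise. Add or delete uniformly random vertices until the size is $\tau n$. If $\tau\ne\sigma$, take the complement.
5. *Flipping.* If $\sigma=\frac12$, keep the better of the set and its complement.

To see that $Y\succeq0$, let $Q(t,t')$ have unit diagonal, $t$ in the rest of row and column $0$, and $t'$ elsewhere. Its Schur complement $(t'-t^2)J+(1-t')I$, with $J$ the all-ones matrix, is positive semidefinite for $t^2\le t'\le1$. Now $Y=\theta\,X\circ Q(\vartheta,\vartheta')+(1-\theta)Q(\kappa,\kappa')$, where $\circ$ is the entrywise product.

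We have $\mathrm{OPT}\le\omega^*\le W$, and a random $k$-set shows that $W=O(\mathrm{OPT})$. Implied constants depend only on $\sigma$ and the parameters. As usual, we ignore the arbitrarily small errors of numerical precision.

## 3. Computation of the approximation factors

### 3.1. Main results

Let $F(x)=\frac2\pi\arcsin(dx+e)$, where $d\ge0$ and $d+|e|\le1$. Let $c$ be the point of $[-1,1]$ nearest to $-e/d$, with $c=0$ if $d=0$. Then $F$ is concave on $[-1,c]$ and convex on $[c,1]$. For $q<1$ let $\ell_q$ be the affine function that agrees with $F$ at $q$ and $1$. Define
$$U_{d,e}(\mu)=\max_{-1\le q\le c}\ell_q(\mu)\ \text{ if }c<1,\qquad U_{d,e}(\mu)=F(\mu)\ \text{ if }c=1.$$
Write $F_r$ for the function $F$ given by $(d_r,e_r)$. Let $\Gamma=U_{d_2,e_2}(m^2)$. If $\sigma=\frac12$ and $e_2=0$, let $\Gamma$ instead be the smaller of this number and
$$\Gamma_0=\ell_{-1/3}(0)+\tfrac12\max_{-1\le x\le-1/3}\bigl(F_2(x)-\ell_{-1/3}(x)\bigr),$$
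where the chord is that of $F_2$. Set
$$\alpha=\inf\frac{A\bigl(\nu x+(1-\nu)F_1(x),\ \nu y+(1-\nu)F_1(y),\ \nu xy+(1-\nu)F_2(z)\bigr)}{A(x,y,z)},$$
taken over all $(x,y,z)$ with $\Pi(x,y,z)\ge0$ and $A(x,y,z)>0$, and
$$\beta^\pm=\nu\sigma+(1-\nu)\frac{1\mp U_{d_1,\mp e_1}(\mp m)}2,\qquad \gamma=\nu\sigma(1-\sigma)+(1-\nu)\frac{1-\Gamma}4 .$$
Given $x_1\in\mathbb R$ and $x_2\ge0$, let $\beta=\beta^+$ if $x_1\ge0$ and $\beta=\beta^-$ otherwise. Put
$$h(\delta)=\alpha+x_1(\beta-\delta)+x_2\bigl(\gamma-\delta(1-\delta)\bigr).$$

In the random moves of step 4, a vertex of $T$ stays in with probability $p=\min\{1,\tau/\delta\}$. Any other vertex stays out with probability $q=\min\{1,(1-\tau)/(1-\delta)\}$. (A zero denominator gives $1$.) If the two ends of an edge of class $r$ moved independently, the edge would afterwards count with probability $b_r$, where
$$\begin{pmatrix}b_1&b_2\\b_3&b_4\end{pmatrix}=K\begin{pmatrix}a_1&a_2\\a_3&a_4\end{pmatrix}K^{\mathsf T},\qquad K=\begin{pmatrix}p&1-p\\1-q&q\end{pmatrix}.$$
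If $\sigma=\frac12$, define $b'$ in the same way from $(a_4,a_3,a_2,a_1)$. Otherwise let $b'=b$. The linear programs of JS, their (13), are
$$Z(\delta)=\min\Bigl\{z:\ z\ge b\cdot\lambda,\ \ z\ge b'\cdot\lambda,\ \ a\cdot\lambda\ge h(\delta),\ \ \textstyle\sum_r\lambda_r\ge1,\ \ \lambda\ge0\Bigr\}. \tag{2}$$

**Theorem 1 (Main Theorem).** *For each of the six problems, and all fixed $\sigma$, parameters, $x_1\in\mathbb R$ and $x_2\ge0$, Algorithm Graph Partitioning satisfies*
$$E\,\frac{\mathrm{val}(S)}{\mathrm{OPT}}\ \ge\ \inf_{0\le\delta\le1}Z(\delta)-O(1/n).$$

For the second theorem put $\bar\sigma=1-\sigma$, $\zeta=a_1-a_2-a_3+a_4$, and
$$R=a_1\sigma^2+(a_2+a_3)\sigma\bar\sigma+a_4\bar\sigma^2 .$$

**Theorem 2.** *Fix $\sigma\in(0,1)$ and $\varepsilon>0$. For each number $\varrho$ below, a randomized polynomial-time algorithm finds a $k$-set of expected value at least $(\varrho-\varepsilon)\mathrm{OPT}$. The degree of the polynomial depends on $\sigma$ and $\varepsilon$.*

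- *(i) $R$ and $R/(R+0.0894\,|\zeta|)$, for all six problems.*
- *(ii) $\frac12$ for MAX-$k$-CUT, $\frac34$ for MAX-$k$-VERTEX-COVER, and $\sigma$ for MAX-$k$-DENSE-SUBGRAPH.*
- *(iii) $1.38\,\sigma$ for MAX-$k$-DENSE-SUBGRAPH, if $\sigma\le\frac3{16}$.*
- *(iv) $1-\bar\sigma^2/(1+8\bar\sigma^2/\pi)$ for MAX-$k$-VERTEX-COVER, if $\sigma\ge\frac12$.*

*Each factor that JS obtain in their Tables 6–13 is at most one of the applicable numbers $\varrho$.*

Theorem 2 is proved in Sections 5 and 6, independently of Theorem 1. Theorem 1 rests on the following lemma, proved in Section 4.

**Lemma 3 (Main Lemma).** *After step 3,*
$$E\,\mathrm{val}(T)\ge\alpha\omega^*,\qquad \beta^+\le E\delta\le\beta^-,\qquad E\,\delta(1-\delta)\ge\gamma-O(1/n).$$

### 3.2. Proof of Theorem 1

The variable $y=\mathrm{val}(T)/\omega^*+x_1\delta+x_2\delta(1-\delta)$ satisfies $|y|\le M$ for a constant $M$. Markov's inequality, applied to $M-y$, gives $\Pr(y\ge Ey-1/n)\ge1/(2Mn+1)$. So, except with probability $\exp(-\Omega(n))$, some run has $y\ge Ey-1/n$. Condition on the set $T$ of the first such run. By Lemma 3,
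$$\mathrm{val}(T)/\omega^*\ge h(\delta)-O(1/n).$$

Let $\lambda_r\omega^*$ be the weight of the $r$-th edge class of $T$. Then $\sum\lambda_r=W/\omega^*\ge1$ and $a\cdot\lambda\ge h(\delta)-O(1/n)$. Raising one coordinate by $O(1/n)$ makes $\lambda$ feasible in (2), so $\max\{b\cdot\lambda,b'\cdot\lambda\}\ge Z(\delta)-O(1/n)$.

Step 4 samples without replacement from $\Omega(n)$ vertices. The moves of any two vertices are therefore within $O(1/n)$ of being independent, and the resized set has expected value $\omega^*(b\cdot\lambda-O(1/n))$. If $\sigma=\frac12$, its complement has expected value $\omega^*(b'\cdot\lambda-O(1/n))$. The output is at least as good as each of these sets, and $\omega^*\ge\mathrm{OPT}$. □

### 3.3. The linear program

One formula solves (2) for all six problems. Write $x_+=\max\{x,0\}$.

**Proposition 4.** *Let $v_t$ be the least coordinate of $tb+(1-t)b'$, and $w_t$ the least among those with $a_r=1$. Then, with $h=h(\delta)$,*
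$$Z(\delta)=\max_{0\le t\le1}\bigl[w_th_++v_t(1-h_+)_+\bigr].$$

**Proof.** By duality, $Z(\delta)=\max_t\min_\lambda(tb+(1-t)b')\cdot\lambda$. A feasible $\lambda$ with $a\cdot\lambda=H\ge h_+$ costs at least $w_tH+v_t(1-H)_+$, which is nondecreasing in $H$. The bound is attained by placing mass $h_+$ at price $w_t$ and mass $(1-h_+)_+$ at price $v_t$. □

## 4. Proof of Main Lemma 3

### 4.1. Two auxiliary lemmas

**Lemma 5.** *If $t_1,\dots,t_N\in[-1,1]$ have mean $\mu$, then the mean of the $F(t_i)$ is at most $U_{d,e}(\mu)$.*

**Proof.** For $c=1$ this is Jensen's inequality. Otherwise the lines $\ell_q$, $-1\le q\le c$, all pass through $(1,F(1))$, so the one of least slope, $\ell$, lies above all the others on $[-1,1]$. Hence $\ell(q)\ge\ell_q(q)=F(q)$ for $q\le c$. On $[c,1]$ we have $\ell\ge F$ by convexity. Now average $F(t_i)\le\ell(t_i)$. □

**Lemma 6.** *If $\sigma=\frac12$ and $e_2=0$, then $n^{-2}\sum_{i,j\in V}F_2(X_{ij})\le\Gamma_0$.*

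**Proof.** Write $F=F_2$ and $\ell=\ell_{-1/3}$. The derivative $F'$ is even and convex. The slope of $\ell$ is the mean of $F'$ over $[-\frac13,1]$, so it is at least the midpoint value $F'(\frac13)$. This value is the maximum of $F'$ on $[-\frac13,\frac13]$. Hence $F\le\ell$ on $[-\frac13,\frac13]$, and by convexity of $F$ also on $[\frac13,1]$. With $D=\max_{[-1,-1/3]}(F-\ell)\ge0$ we get
$$F(X_{ij})\le\ell(X_{ij})+D\cdot\mathbf 1[X_{ij}<-\tfrac13]. \tag{3}$$

As Halperin and Zwick observed, the pairs with $X_{ij}<-\frac13$ form a triangle-free graph, because $X_{ij}+X_{il}+X_{jl}\ge-1$. Such a graph has at most $n^2/4$ edges (Mantel, 1907). So the indicator in (3) has mean at most $\frac12$ over the $n^2$ ordered pairs. By (1), the $X_{ij}$ have mean $0$. Averaging (3) gives the claim. □

### 4.2. The expectations

We use Sheppard's formula (1899): jointly normal standard variables with correlation $\rho$ have signs with correlation $\frac2\pi\arcsin\rho$. The membership signs of $T$ therefore satisfy, for $i\ne j$,
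$$E\chi_i=\nu X_{0i}+(1-\nu)F_1(X_{0i}),\qquad E\chi_i\chi_j=\nu X_{0i}X_{0j}+(1-\nu)F_2(X_{ij}).$$
By the definition of $\alpha$, the edge $(i,j)$ counts with probability at least $\alpha A(X_{0i},X_{0j},X_{ij})$. Summing gives $E\,\mathrm{val}(T)\ge\alpha\omega^*$.

Let $\bar\chi$ be the mean of the $\chi_i$, so that $\delta=(1+\bar\chi)/2$ and $\delta(1-\delta)=(1-\bar\chi^2)/4$. By (1),
$$E\bar\chi=\nu m+\frac{1-\nu}n\sum_{i\in V}F_1(X_{0i}),\qquad E\bar\chi^2=\nu m^2+\frac{1-\nu}{n^2}\sum_{i,j\in V}F_2(X_{ij})+O(1/n).$$
Lemma 5 for $F_1$ and the numbers $X_{0i}$ gives $E\delta\le\beta^-$. Applied to $-F_1(-x)=\frac2\pi\arcsin(d_1x-e_1)$ and the numbers $-X_{0i}$, it gives $E\delta\ge\beta^+$. Finally, Lemmas 5 and 6 bound the mean of the $F_2(X_{ij})$ by $\Gamma$, which proves the last inequality of Lemma 3. □

**Remark.** Our $\alpha$ is that of JS. To recover their other constants, substitute
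$$\ell_q(\mu)=\tfrac{1-\mu}{1-q}F(q)+\bigl(1-\tfrac{1-\mu}{1-q}\bigr)F(1),\qquad \arccos(dx+e)=\tfrac\pi2(1-F(x)).$$
The values $\mu=\mp m$ give their Lemma 6, and $\mu=m^2$ gives their Lemma 7(a)–(c). Since $2\ell(0)-\ell(x)=\ell(-x)$, the bound $\Gamma_0$ gives their Lemma 7(d). As $Z$ is nondecreasing in $h$, Theorem 1 contains their bound.

JS state Lemma 7(d) under a side condition, their (17). They question the factors $0.6436$ and $0.8118$ of Halperin and Zwick because it fails there. Lemma 6 shows that the estimate holds regardless.

## 5. Approximation factors in closed form

### 5.1. The relaxation

The next lemma is the conditioning argument of Raghavendra and Tan (2012) and Barak et al. (2011). We include its proof.

**Lemma 7.** *For fixed $0<\varepsilon\le1$, one can find in polynomial time numbers $p_i\in[0,1]$ with sum $k$, and a matrix $C\succeq0$ with diagonal $s_i^2=p_i(1-p_i)$, such that:*

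- *(a) for all $i\ne j$, some distribution on $\{0,1\}^2$ has means $p_i,p_j$ and covariance $C_{ij}$;*
- *(b) if $P_{ij}$ is the probability that the edge $(i,j)$ counts under this distribution, then $\sum\omega_{ij}P_{ij}\ge\mathrm{OPT}-\varepsilon W$;*
- *(c) $n^{-2}\sum_{i,j}|C_{ij}|\le\varepsilon$.*

**Proof.** Let $r=\lceil\varepsilon^{-3}\rceil+2$. Consider linear functionals $L$ on polynomials of degree at most $2r$ in variables $\xi_i=\xi_i^2$. We require $L(1)=1$, $L(f^2)\ge0$ for $\deg f\le r$, and $L\bigl((\sum\xi_i-k)f\bigr)=0$ for $\deg f<2r$. Maximizing $L(\mathrm{val})$ is a semidefinite program of size $n^{O(r)}$, with value at least OPT.

Put $p_i=L(\xi_i)$ and $C_{ij}=L(\xi_i\xi_j)-p_ip_j$. Then $\sum p_i=k$ and $C\succeq0$. Part (a) holds whenever $r\ge2$, because $\xi_i\xi_j$, $\xi_i(1-\xi_j)$, $(1-\xi_i)\xi_j$ and $(1-\xi_i)(1-\xi_j)$ equal their own squares.

If (c) fails, then some $i$ has $n^{-1}\sum_jC_{ij}^2>\varepsilon^2$, and in particular $0<p_i<1$. The functionals $f\mapsto L(\xi_if)/p_i$ and $f\mapsto L((1-\xi_i)f)/(1-p_i)$ satisfy our requirements with $r-1$ in place of $r$. Choosing between them with probabilities $p_i$ and $1-p_i$ preserves $L(\mathrm{val})$ on average, and lowers $C_{jj}$ on average by $C_{ij}^2/s_i^2\ge4C_{ij}^2$. So one of them raises
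$$\Psi=\frac{L(\mathrm{val})}W-\frac\varepsilon n\sum_jC_{jj}$$
by at least $4\varepsilon^3$. Pass to that functional and repeat. Initially $\Psi\ge\mathrm{OPT}/W-\varepsilon/4$, and always $\Psi\le1$. So (c) holds after at most $\varepsilon^{-3}$ steps, and (b) holds because $\Psi$ never decreases. □

### 5.2. Two roundings

We now round to variables $z_i\in\{0,1\}$. The first rounding is that of Raghavendra and Tan. Draw standard normal variables $G_i$ with correlations $C_{ij}/(s_is_j)$, and put $z_i=1$ if $G_i\le\Phi^{-1}(p_i)$, where $\Phi$ is the normal distribution function. If $s_i=0$, put $z_i=p_i$. Thus $Ez_i=p_i$.

**Lemma 8.** *The covariances $C'_{ij}$ of the $z_i$ satisfy $|C'_{ij}|\le|C_{ij}|$ and $|C'_{ij}-C_{ij}|\le0.0894$.*

**Proof.** We may assume $i\ne j$ and $s_is_j>0$. The first claim is the inequality of Gebelein (1941): functions of two jointly normal variables of correlation $\rho$ have correlation at most $|\rho|$ in absolute value.

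For the second, replace $z_j$ by $1-z_j$ if necessary, so that $C_{ij}=s_is_j\cos\varphi$ with $0\le\varphi\le\pi/2$. By symmetry assume $p_i\le p_j$. Let
$$\psi(x,y)=\frac{\Pr(G_i\le x,\ G_j>y)}{\Phi(x)(1-\Phi(y))}.$$
The correlation is nonnegative, so $\Pr(G_j>y\mid G_i\le x)$ is nondecreasing in $x$, and $\Pr(G_i\le x\mid G_j>y)$ is nonincreasing in $y$. Hence $\psi$ is nondecreasing in $x$ and nonincreasing in $y$. Let $x$ be the point of $[\Phi^{-1}(p_i),\Phi^{-1}(p_j)]$ nearest to $0$, and put $s^2=\Phi(x)(1-\Phi(x))$. Then $s_i,s_j\le s\le\frac12$, and
$$\Pr(z_i=1,z_j=0)\le p_i(1-p_j)\,\psi(x,x). \tag{4}$$

To bound $\psi(x,x)$ we use a classical rotation argument. Realize $G_i,G_j$ as projections of a standard normal vector $g\in\mathbb R^2$ on two unit vectors at angle $\varphi$. On a circle $|g|=\text{const}$, the events $G_i>x$ and $G_j>x$ are arcs that differ by a rotation through $\varphi$, and they coincide if $|g|<|x|$. Therefore
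$$\Pr(G_i\le x<G_j)\le\frac\varphi{2\pi}\exp(-x^2/2).$$
Also $1-4s^2=\Pr(g\in[-|x|,|x|]^2)\le\Pr(|g|^2\le2x^2)=1-\exp(-x^2)$. Together these give $\psi(x,x)\le\varphi/(\pi s)$.

Put $t=p_i(1-p_j)/(s_is_j)$. Then $t\le1$ since $p_i\le p_j$, and $t\ge\cos\varphi$ by Lemma 7(a). The left side of (4) equals $p_i(1-p_j)-C'_{ij}$, so
$$0\le C_{ij}-C'_{ij}\le s_is_j\Bigl(\frac{t\varphi}{\pi s}-t+\cos\varphi\Bigr)\le t\Bigl(\frac{s\varphi}\pi-s^2\Bigr)+s^2\cos\varphi .$$
The last expression is affine in $t$, so it suffices to check the two endpoints. At $t=1$ it is $0$ if $\varphi=0$, and otherwise it equals
$$\frac{s\varphi}\pi-2s^2\sin^2\frac\varphi2\le\frac{\varphi^2}{8\pi^2\sin^2(\varphi/2)}\le\frac1{16}.$$
At $t=\cos\varphi$ it is at most $\varphi\cos\varphi/(2\pi)$. The function $\varphi\cos\varphi$ is concave on $[0,\pi/2]$. At $0.86$ its value is below $0.5611$ and its slope lies in $(0,0.0007)$. It is therefore below $0.5616<2\pi\cdot0.0894$. □

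The second rounding lets us prescribe the means. It uses the arcsine estimate familiar from Nesterov (1998).

**Lemma 9.** *Let $f_i,\eta\in[0,1]$ satisfy $\eta s_i\le\mu_i:=\min\{f_i,1-f_i\}$ for all $i$. Then one can sample $z_i\in\{0,1\}$ with means $f_i$ and, for $i\ne j$, covariances $\eta^2u_{ij}C_{ij}$, where $\frac2\pi\le u_{ij}\le1$.*

**Proof.** The matrix $\bigl(\eta^2C_{ij}/(\mu_i\mu_j)\bigr)$, read as $0$ where $\mu_i\mu_j=0$, is positive semidefinite with diagonal at most $1$. Raise its diagonal to $1$, and let $\chi_i$ be the signs of a centered normal vector with this covariance matrix. Given these, put $z_i=1$ independently with probability $f_i+\mu_i\chi_i$. By Sheppard's formula the covariance is $\mu_i\mu_j\frac2\pi\arcsin\bigl(\eta^2C_{ij}/(\mu_i\mu_j)\bigr)$. Finally, $1\le(\arcsin x)/x\le\pi/2$ for $0<|x|\le1$. □

We call this rounding $(f,\eta)$. For $\eta=0$ it is independent rounding.

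### 5.3. Proof of the factors in Theorem 2

Every rounding used below has $\sum Ez_i=k$, and covariances at most $|C_{ij}|$ in absolute value for $i\ne j$. By Lemma 7(c), the fraction $\delta$ of chosen vertices has $E|\delta-\sigma|\le\sqrt{\varepsilon+1/n}$. Random resizing to $k$ vertices moves each vertex with probability at most $|\delta-\sigma|/\min\{\sigma,\bar\sigma\}$. For $n\ge1/\varepsilon$ it therefore costs $O(\sqrt\varepsilon)W=O(\sqrt\varepsilon)\mathrm{OPT}$ in expectation. Smaller instances are solved by enumeration.

After rescaling $\varepsilon$, it suffices by Lemma 7(b) to make every edge $(i,j)$ count with probability at least $\varrho P$, where $P=P_{ij}$.

(i) Under $(\sigma,0)$ the edge counts with probability $R\ge RP$. For fixed means, the probability of counting is affine in the covariance, with slope $\zeta$. So under the rounding of Lemma 8 it is at least $P-\Delta$, where $\Delta=0.0894|\zeta|$. Mixing the latter rounding with the former in proportion $R:\Delta$ gives
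$$\frac{R(P-\Delta)+\Delta R}{R+\Delta}=\frac R{R+\Delta}\,P .$$

(ii) These factors are classical; see Ageev and Sviridenko (1999) and Feige and Langberg (2001). Put $x=p_i+p_j$. Under $(p,0)$ the edge is cut with probability at least $x-x^2/2\ge\frac12\min\{x,2-x\}$. It is covered with probability at least $x-x^2/4\ge\frac34\min\{x,1\}$. In each problem the minimum is at least $P$.

For the dense subgraph problem use $(f,0)$ with $f_i=(\sigma+p_i)/2$, a linear form of a rounding due to Goemans. With $t=\sqrt{p_ip_j}\ge P$ we have $f_if_j\ge(\sigma+t)^2/4\ge\sigma t\ge\sigma P$.

(iii) Keep these $f_i$ and take $\eta=\sqrt\sigma$. This is allowed, since $f_i\ge\sqrt{\sigma p_i}$ and $1-f_i\ge\sqrt{\bar\sigma(1-p_i)}$, and both bounds are at least $\eta s_i$. Here $C_{ij}=P-t^2$. As $\sigma\le\frac3{16}$, the edge counts with probability at least
$$\frac{(\sigma+t)^2}4-\sigma t^2+\frac2\pi\sigma P\ \ge\ \frac{\sigma^2}4+\frac{\sigma t}2+\frac{t^2}{16}+\frac2\pi\sigma P\ \ge\ \Bigl(\frac34+\frac2\pi\Bigr)\sigma P\ \ge\ 1.38\,\sigma P .$$

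(iv) Put $Q=1-P$ and $Q_0=(1-p_i)(1-p_j)$, so that $C_{ij}=Q-Q_0$. Under $(p,0)$ the edge is uncovered with probability $Q_0$. The rounding $(\sigma,2\bar\sigma)$ is allowed because $s_i\le\frac12$ and $\bar\sigma\le\frac12$. It leaves the edge uncovered with probability at most $\bar\sigma^2(1+4Q-8Q_0/\pi)$.

Mixing the two in proportion $8\bar\sigma^2/\pi:1$ cancels $Q_0$. The edge is then uncovered with probability at most $\Lambda(1+4Q)$, where $\Lambda=\bar\sigma^2/(1+8\bar\sigma^2/\pi)<\frac15$. So it is covered with probability at least $1-\Lambda-4\Lambda Q\ge(1-\Lambda)P$. □

## 6. The resulting approximation factors

Table 2 covers all 198 values of JS and completes the proof of Theorem 2. The second bound in (i) increases with $R$, and the bound in (iv) increases with $\sigma$. So each decimal in the last column needs only one substitution, at an endpoint of its range. The entry $1.47\sigma$ holds because the convex function $\sigma+0.0894/\sigma$ is below $0.68$ at $0.2$ and at $0.5$.

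*Table 2. Comparison with Tables 6–13 of JS.*

| MAX-$k$- | $\sigma$ | JS, at most | Part | $\varrho$, at least |
|---|---|---|---|---|
| CUT | 0.02–0.22 | 0.5 | (ii) | 0.5 |
| | 0.24–0.38 | 0.6451 | (i) | 0.671 |
| | 0.40–0.44 | 0.7216 | (i) | 0.728 |
| | 0.46–0.50 | 0.7351 | (i) | 0.7353 |
| UNCUT | 0.02–0.34 | $R$ | (i) | $R$ |
| | 0.36–0.50 | 0.6737 | (i) | 0.736 |
| DIRECTED-CUT | 0.02 | 0.1439 | (i) | 0.179 |
| | 0.04–0.10 | 0.2916 | (i) | 0.300 |
| | 0.12–0.30 | 0.5335 | (i) | 0.541 |
| | 0.32–0.50 | 0.6507 | (i) | 0.708 |
| DIRECTED-UNCUT | 0.02–0.38 | $R$ | (i) | $R$ |
| | 0.40–0.50 | 0.8164 | (i) | 0.893 |
| DENSE-SUBGRAPH | 0.02–0.18 | $1.3\sigma$ | (iii) | $1.38\sigma$ |
| | 0.20–0.50 | $1.37\sigma$ | (i) | $1.47\sigma$ |
| | 0.52–0.68 | 0.6927 | (i) | 0.751 |
| | 0.70–0.98 | $\sigma$ | (ii) | $\sigma$ |
| VERTEX-COVER | 0.02–0.36 | 0.75 | (ii) | 0.75 |
| | 0.38–0.58 | 0.8707 | (i) | 0.873 |
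| | 0.60–0.62 | 0.886 | (iv) | 0.8863 |
| | 0.64–0.66 | 0.9008 | (iv) | 0.902 |
| | 0.68–0.70 | 0.916 | (iv) | 0.918 |
| | 0.72–0.74 | 0.9328 | (iv) | 0.934 |
| | 0.76–0.98 | $R$ | (i) | $R$ |

## 7. Open questions

- Does Lemma 8 have an equally short proof with the constant $\frac1{15}$? Part (iv) would then be unnecessary in Table 2.
- Can the factors of Theorem 2 be reached using only the relaxation of Section 2?

## Notes

1. JS print the rounding rule as $u_i\ge0$, but their formulas are those of the comparison with $u_0$ used here. We also make explicit the complementation in step 4.
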